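# The copy complexity of quantum state testing with corrupted outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of testing whether an unknown $d$-dimensional state equals a known target, using single-copy measurements, when an adversary sees the outcomes and changes a $\gamma$-fraction of them. Aliakbarpour, Braverman, Chia and Liu showed that with enough copies the best non-adaptive error for rank $r$ is $\tilde\Theta(\gamma\sqrt r)$. Their bounds for a given number $n$ of copies do not match.

At constant success probability, we determine the optimal trace-norm error for the worst rank-$r$ target, up to absolute constants, for all $d,r,n,\gamma$. The lower bound allows adaptive measurements. It shows that, at full rank, their tester can be improved only by its logarithmic factor.

At low rank, dimension-independent error can require a dimension-dependent number of copies. For a pure target the optimal error stays at $\Theta(\sqrt\gamma)$ throughout $1/\gamma\le n\le d$. For small $\gamma$, error $O(\gamma)$ needs $\Omega(d/\gamma^2)$ copies, which up to logarithms is enough to learn a pure state.

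Finally, we give a formula in the eigenvalues of an arbitrary target that equals its optimal error under corruption up to a $\operatorname{polylog}(d)$ factor.

## 1 Introduction

Checking that a device prepares the intended state is often much cheaper than learning the state. A pure target can be tested to trace-norm error $\varepsilon$ with $O(1/\varepsilon^2)$ copies in any dimension. This guarantee assumes that the measurement record can be trusted.

Aliakbarpour, Braverman, Chia and Liu [ABCL25] dropped that assumption by letting an adversary rewrite a $\gamma$-fraction of the outcomes. For non-adaptive measurements and sufficiently many copies, they found the optimal error for rank $r$ to be $\tilde\Theta(\gamma\sqrt r)$, both for learning and for testing. For $n$ copies they gave a tester with error

$$
O\Big(\gamma\sqrt d+\frac{d^{3/4}\sqrt\gamma}{n^{1/4}}+\frac{d^{3/4}}{\sqrt n}\Big)\log d. \tag{1}
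$$

Their lower bound explains the first term, and the lower bound without corruption [BCL20, CHLL22] explains the third. The middle term is the largest when $n^{-1/2}<\gamma<\sqrt{d/n}$, and we know of no earlier lower bound matching it. Moreover, (1) does not improve for targets of low rank. This leaves the following question.

> **How many copies does robust testing need, and does a simple target remain cheap to test?**

### 1.1 Adversarial corruption model for single-copy testing

A tester knows a state $\rho_0$ on $\mathbb C^d$, $d\ge2$, and a rate $\gamma\in[0,1]$. It has a random seed and $n\ge1$ copies of an arbitrary unknown state $\rho$.

In round $t$ it measures one copy with a finite-outcome POVM $\mathcal M_t$. The true outcome is $x_t$, but the tester receives a value $y_t$ chosen by an adversary, with $y_t\neq x_t$ in at most $\gamma n$ rounds. The adversary knows $\rho$ and the seed. The tester's final decision may use fresh coins.

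The tester has *error* $\varepsilon$ if it accepts $\rho=\rho_0$ and rejects every $\rho$ with $\|\rho-\rho_0\|_1>\varepsilon$, each with probability at least $0.8$ against every adversary. We consider two settings.

- **Non-adaptive tester, offline adversary.** The measurements depend only on the seed, and the adversary sees all outcomes before changing any. This is the model of [ABCL25]. Let $\varepsilon_{\rm na}(\rho_0)$ be the infimum of the achievable errors.
- **Adaptive tester, online adversary.** The measurement $\mathcal M_t$ may depend on $y_1,\dots,y_{t-1}$, and the adversary must choose $y_t$ in round $t$. Let $\varepsilon_{\rm ad}(\rho_0)$ be the corresponding infimum.

Clearly $\varepsilon_{\rm ad}\le\varepsilon_{\rm na}\le2$. We prove lower bounds on $\varepsilon_{\rm ad}$ and upper bounds on $\varepsilon_{\rm na}$.

### 1.2 Results

Throughout, $c,C>0$ denote absolute constants, and

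$$
F(w,k)=\gamma^2+\gamma\sqrt{\frac{wk}{n}}+\frac{w\sqrt k}{n}.
$$

**Theorem 1.1.** Let $1\le r\le d$, let $R_k=\sqrt{rF(1,k)}$, and put

$$
\mathcal R=\min\{1,\ R_d,\ R_r+\sqrt\gamma\}.
$$

Every target of rank at most $r$ has $\varepsilon_{\rm na}(\rho_0)\le C\mathcal R$. If $\rho_0$ is maximally mixed on an $r$-dimensional subspace, then $\varepsilon_{\rm ad}(\rho_0)\ge c\mathcal R$.

For $r=d$, the order of $\mathcal R$ is (1) without the logarithm, capped at $1$. So all three terms are necessary, even with adaptivity. Solving for $n$ gives the following.

**Corollary 1.2.** For $\varepsilon\le c$, the number of copies needed to test the worst rank-$r$ target with error $\varepsilon$ is, in both settings:

| Corruption rate | Copies |
|---|---|
| $\gamma\le c\min\{\varepsilon^2,\varepsilon/\sqrt r\}$ | $\Theta\big(r^{3/2}/\varepsilon^2+\gamma^2r^3/\varepsilon^4\big)$ |
| $C\varepsilon^2\le\gamma\le c\varepsilon/\sqrt r$ | $\Theta\big(r\sqrt d/\varepsilon^2+\gamma^2r^2d/\varepsilon^4\big)$ |
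| $\gamma\ge C\varepsilon/\sqrt r$ | no number suffices |

For a pure target, a constant-factor change in $\gamma$ near $\varepsilon^2$ raises the cost from $O(1/\varepsilon^2)$ to $\Omega(d)$, which is exponential in the number of qubits. At $\varepsilon=\Theta(\gamma)$, the second row gives $\Theta(d/\gamma^2)$. Our hard alternatives for a pure target are themselves pure, and a pure state can be learned to error $\tilde O(\gamma)$ from $\tilde O(d/\gamma^2)$ corrupted outcomes [ABC+25]. At this accuracy, testing a pure state is therefore as expensive as learning it, up to logarithms.

The next theorem covers every target.

**Theorem 1.3.** Let $\rho_0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put $w_a=a\lambda_a$ and define $\mathcal E\ge0$ by

$$
\mathcal E^2=\max_{1\le a\le b\le d}\ \min\big\{w_a^2,\ \ w_a(w_b+\gamma),\ \ aF(w_a,b)\big\}. \tag{2}
$$

Then

$$
c\,\mathcal E\le\varepsilon_{\rm ad}(\rho_0)\le\varepsilon_{\rm na}(\rho_0)\le C(1+\ln d)^C\,\mathcal E .
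$$

These results concern the number of copies. The tester for Theorem 1.3 uses an exhaustive search and is not time-efficient.

**Why does the dimension return at error $\sqrt\gamma$?** Rotating the support of $\rho_0$ by an angle $\varepsilon$ moves mass about $\varepsilon^2$ outside it. A cheap tester looks for this mass. Once $\gamma\gg\varepsilon^2$, the adversary can produce the same leakage when the state is correct. The remaining evidence is a coherence between the support and an unknown subspace of $\mathbb C^d$. Too few copies locate that subspace so poorly that the evidence is cheap to erase.

### 1.3 Related work

**Quantum state testing.** Without corruption, single-copy testing takes $\Theta(d^{3/2}/\varepsilon^2)$ copies in the worst case [BCL20, CHLL22]. Bounds depending on the spectrum appear in [CLO22, CHLL22]. We borrow from them the use of off-diagonal perturbations and of logarithmically many eigenvalue blocks. Acharya, Dharmavarapu, Liu and Yu [ADLY26] give an adaptive lower bound framework for mixedness testing. These works assume a faithful measurement record.

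**Corrupted outcomes.** The coupling method for lower bounds comes from [ASZ21, ABCL25]. Combining a random basis with a robust distribution tester is the algorithm of [ABCL25]. The follow-up [ABC+25] attains tomography error $\tilde O(\gamma\sqrt r)$ with $\tilde O(dr/\gamma^2)$ copies, but does not give the testing rate.

**Classical robust testing.** Acharya, Sun and Zhang [ASZ21] found the optimal robust testing rate for discrete distributions. A term of the form $d\gamma^2/\varepsilon^4$ also occurs in robust Gaussian mean testing [Nar22, CHL+23]. Our coherence test adapts the Gram matrix regularity conditions of the latter works. Classical lower bounds concern a fixed observation model, whereas a quantum tester chooses a new one for each copy.

**Information bounds.** We use a Fisher information bound of Gill–Massar type [GM00] together with a log-Sobolev inequality, following [ALPC19]. Keskin, Luo, Majid and Radzihovsky [KLMR26] recently used this combination for tomography. Bounding the evidence gained in one round by the information gathered in earlier rounds is an idea of [ACL+22]. We use these tools to bound the number of outcomes that an online adversary must change.

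## 2 Technical overview

### 2.1 Lower bound

Fix a pair $(a,b)$ in (2). We take a flat component of $\rho_0$, of rank about $a$ and mass about $w_a$, and tilt it in a random direction among the first $b$ eigenvectors. A tilt of trace norm $\varepsilon$ needs $\varepsilon\lesssim w_a$, and it displaces mass about $\varepsilon^2/w_a$. That mass can be hidden among the existing eigenvalues if it is below $w_b$, or supplied by the adversary if it is below $\gamma$. This gives the first two entries in (2).

The third entry comes from three arguments, one for each term of $F$. The important one gives the middle term. In it, the adversary ignores the true tilt and maintains a posterior for it from the true outcomes. In each round it couples the outcome law of the *posterior mean* state to that of the *prior mean* state. The reported transcript then has exactly the law produced by the prior mean. A transportation inequality on the unitary group shows that the two means separate at rate at most $\sqrt t$, however the measurements are chosen.

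### 2.2 Testing algorithm

Theorem 1.1 needs only a test of the mass outside the support and a random-basis test. For Theorem 1.3 we apply these tests to blocks of eigenvectors.

One obstacle remains. On $k$ outcomes, the squared error of a robust distribution tester has an extra term $\gamma k/n$, which can exceed $F$ when most outcomes are never observed. We avoid it with a measurement that interferes one vector of a heavy block with many vectors of a light block. Each outcome is then a vector of signs, and the problem becomes one of robust mean testing.

## 3 Preliminaries

### 3.1 Notation and probability distances

We write $A\lesssim B$ for $A\le CB$, and $\mathcal M(\rho)$ for the outcome law of $\mathcal M$ on $\rho$. For projectors $P,Q$ and a state $\rho$, Cauchy–Schwarz gives

$$
\|P\rho Q\|_1\le\sqrt{\operatorname{Tr}[P\rho]\operatorname{Tr}[Q\rho]}. \tag{3}
$$

The squared Hellinger distance is $d_{\rm H}^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. It is jointly convex, and $d_{\rm TV}\le d_{\rm H}$. A *maximal coupling* turns a sample from $p$ into a sample from $q$ and changes it with probability $d_{\rm TV}(p,q)$.

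We need a weak form of Hellinger subadditivity (compare [Jay09]).

**Lemma 3.1.** Let $P,Q$ be laws of sequences of length $n$. Let $h_t$ be the Hellinger distance between their conditional laws at step $t$, given the past. If $\mathbb E_P\sum_th_t^2\le\eta$ with $\eta>0$, then $d_{\rm TV}(P,Q)\le3\eta^{1/3}$.

*Proof.* Put $\theta=\eta^{2/3}$. Let $Q'$ draw step $t$ according to $Q$ if $h_1^2+\dots+h_t^2\le\theta$, and according to $P$ otherwise. Along every path, the conditional squared Hellinger distances between $P$ and $Q'$ sum to at most $\theta$. Backward induction gives $\sum\sqrt{PQ'}\ge1-\theta/2$, so $d_{\rm TV}(P,Q')\le\sqrt\theta$.

The event $\sum_t h_t^2>\theta$ has $P$-probability at most $\eta/\theta$. Its $Q'$-probability is therefore at most $\eta/\theta+\sqrt\theta$, and this bounds $d_{\rm TV}(Q',Q)$. Add the two bounds. ∎

### 3.2 Haar measure

Give $U(m)$ the Riemannian metric induced by the Hilbert–Schmidt inner product. Let $\nu$ be the Haar measure and $W_2$ the quadratic Wasserstein distance.

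**Fact 3.2** ([MM13], [OV00]). For every smooth probability density $f$ on $U(m)$, with the convention $0/0=0$,

$$
\mathrm{KL}(f\nu\,\|\,\nu)\lesssim\frac1m\int\frac{\|\nabla f\|^2}{f}\,d\nu,
\qquad
W_2^2(f\nu,\nu)\lesssim\frac1m\,\mathrm{KL}(f\nu\,\|\,\nu).
$$

The first inequality is the log-Sobolev inequality for $U(m)$. The second follows from it by the Otto–Villani theorem.

**Lemma 3.3.** Let $e\in\mathbb C^h$ and $f\in\mathbb C^k$ be independent uniform unit vectors. Fix a Hermitian $k\times k$ matrix $X$ and an $h\times k$ matrix $Y$. Each of the events

$$
|\langle f|X|f\rangle|\ge \frac{c\|X\|_{\rm HS}}k,\qquad
|\operatorname{Re}\langle e|Y|f\rangle|\ge \frac{c\|Y\|_{\rm HS}}{\sqrt{hk}}
$$

has probability at least $0.995$. In any finite family of such events, at least half occur with probability at least $0.99$.

*Proof.* Write $e=x/\|x\|$ and $f=y/\|y\|$ with standard complex Gaussian vectors $x,y$. The polynomials $y^\dagger Xy$ and $\operatorname{Re}x^\dagger Yy$ have $L^2$ norms at least $\|X\|_{\rm HS}$ and $\|Y\|_{\rm HS}/\sqrt2$. The Carbery–Wright inequality [CW01] states that a nonzero real quadratic polynomial $g$ in Gaussians satisfies $\Pr[|g|\le\theta\|g\|_{L^2}]\lesssim\sqrt\theta$. Combine it with Markov's inequality for $\|x\|^2$ and $\|y\|^2$. The last claim is Markov's inequality for the number of events that fail. ∎

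### 3.3 Robust distribution testing

**Fact 3.4** ([ASZ21, Theorem 2]). Let $q$ be a known distribution on $k$ symbols. Given $n$ samples from $p$, of which a $\gamma$-fraction are corrupted offline, one can distinguish $p=q$ from $\|p-q\|_1>\alpha$ with probability $0.9$, where $\alpha^2\lesssim F(1,k)+\gamma k/n$.

## 4 Lower bound

This section proves $\varepsilon_{\rm ad}(\rho_0)\ge c\mathcal E$.

The lower bound in Theorem 1.1 follows from this. The target there has $w_r=1$, so the pairs $(r,r)$ and $(r,d)$ give $\mathcal E\ge\min\{1,R_r\}$ and $\mathcal E\ge\min\{\sqrt\gamma,R_d\}$. The sum of these two minima is at least $\mathcal R$.

### 4.1 Robust testing lower bound via online coupling

Fix a tester. Its *transcript* consists of its seed and the outcomes it receives. Let $\sigma$ be a random state, drawn once for all copies, and let $\bar\sigma$ be a fixed state.

We say that $\bar\sigma$ can be *imitated from $\sigma$ at cost $\beta$* if some online adversary, with no limit on its changes, does the following when the state is $\sigma$. It gives the transcript exactly the law of an uncorrupted transcript on $\bar\sigma$, and it changes at most $\beta n$ outcomes in expectation. Both requirements are averaged over $\sigma$.

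**Lemma 4.1.** Suppose that $\|\sigma-\rho_0\|_1>\varepsilon$ always and that $\frac12\|\bar\sigma-\rho_0\|_1\le\gamma/10$. The tester does not have error $\varepsilon$ if either of the following holds:

1. $\bar\sigma$ can be imitated from $\sigma$ at cost $\gamma/10$.
2. The uncorrupted transcripts on $\sigma$ and on $\bar\sigma$ have total variation distance less than $1/2$.

*Proof.* An imitation of cost $\gamma/10$ becomes a legal adversary if we stop it just before it exceeds $\gamma n$ changes. By Markov's inequality, stopping changes the acceptance probability by at most $0.1$.

Suppose the tester has error $\varepsilon$, and let $\alpha$ be its acceptance probability on uncorrupted copies of $\bar\sigma$. A maximal coupling in each round imitates $\bar\sigma$ from $\rho_0$ at cost $\gamma/10$. Hence $\alpha\ge0.7$. But condition 1 gives $\alpha\le0.3$, and condition 2 gives $\alpha<0.7$. ∎

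### 4.2 Lower bound construction and posterior bound

Work in an eigenbasis of $\rho_0$, ordered by decreasing eigenvalue.

**Definition 4.2.** Let $1\le\ell\le m$ with $\ell+m\le d$, let $0<s\le1/2$, and let $0<w\le1$. Let $\omega\succeq0$ be diagonal with trace $1-w$. Let $J_1$ and $J_2$ be the isometries onto the first $\ell$ and the next $m$ coordinates, and put $P_i=J_iJ_i^\dagger$. For a Haar-random $U\in U(m)$ whose first $\ell$ columns form $U_\ell$, define

$$
V_U=\sqrt{1-s^2}\,J_1+sJ_2U_\ell,\qquad
\tau_U=\frac{V_UV_U^\dagger}{\ell},\qquad
\sigma_U=\omega+w\tau_U.
$$

Since $V_U$ is an isometry, $\tau_U$ and $\sigma_U$ are states. Their means are

$$
\bar\tau=(1-s^2)\frac{P_1}{\ell}+s^2\frac{P_2}{m},\qquad \bar\sigma=\omega+w\bar\tau.
$$

Put $\delta=ws$. Because $\rho_0$ is diagonal, every $U$ satisfies

$$
\|\sigma_U-\rho_0\|_1\ge\|P_2\sigma_UP_1\|_1=\delta\sqrt{1-s^2}>\delta/2. \tag{4}
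$$

For any two isometries $V,V':\mathbb C^\ell\to\mathbb C^d$ and any POVM $\mathcal M=\{M_x\}$, the triangle inequality gives

$$
d_{\rm H}^2\Big(\mathcal M\big(\tfrac{VV^\dagger}\ell\big),\mathcal M\big(\tfrac{V'V'^\dagger}\ell\big)\Big)
=\frac1\ell\sum_x\big(\|M_x^{1/2}V\|_{\rm HS}-\|M_x^{1/2}V'\|_{\rm HS}\big)^2
\le\frac{\|V-V'\|_{\rm HS}^2}{\ell}. \tag{5}
$$

**Lemma 4.3.** For any POVM $\{M_x\}$ and any $U$, the probabilities $p_U(x)=\operatorname{Tr}[M_x\sigma_U]$ satisfy

$$
\sum_x\frac{\|\nabla_Up_U(x)\|^2}{p_U(x)}\le\frac{4ws^2m}{\ell}.
$$

*Proof.* The derivative of $p_U(x)$ in a tangent direction $\dot U$ is $\frac{2ws}{\ell}\operatorname{Re}\operatorname{Tr}[V_U^\dagger M_xJ_2\dot U_\ell]$. Therefore

$$
\begin{aligned}
\|\nabla p_U(x)\|^2
&\le\frac{4w^2s^2}{\ell^2}\|J_2^\dagger M_xV_U\|_{\rm HS}^2\\
&\le\frac{4w^2s^2}{\ell^2}\operatorname{Tr}[M_xP_2]\operatorname{Tr}[V_U^\dagger M_xV_U]
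\le\frac{4ws^2}{\ell}\operatorname{Tr}[M_xP_2]\,p_U(x).
\end{aligned}
$$

The second step splits $M_x=M_x^{1/2}M_x^{1/2}$, and the third uses $w\tau_U\preceq\sigma_U$. In particular, the gradient vanishes when $p_U(x)=0$. Now use $\sum_x\operatorname{Tr}[M_xP_2]=m$. ∎

**Lemma 4.4.** Let an adaptive procedure measure $t$ copies of $\sigma_U$, using randomness independent of $U$. Let $T$ consist of that randomness and the true outcomes, and put $\hat\tau=\mathbb E[\tau_U\mid T]$. Then, for every POVM $\mathcal M$ determined by $T$,

$$
I(U;T)\lesssim\frac{tws^2}{\ell},\qquad
\mathbb E\,d_{\rm H}^2\big(\mathcal M(\hat\tau),\mathcal M(\bar\tau)\big)\lesssim\frac{tws^4}{\ell^2m}.
$$

*Proof.* Condition on the randomness. The likelihood $L_U(T)$ is a product of $t$ outcome probabilities, each a polynomial in the entries of $U$ and their conjugates. So $\nabla\log L_U(T)$ is a sum of $t$ scores.

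Given $U$ and the past, each score has mean zero, because $\sum_x\nabla p_U(x)=0$. The cross terms therefore vanish, and Lemma 4.3 gives

$$
\mathbb E\|\nabla\log L_U(T)\|^2\le 4tws^2m/\ell.
$$

The posterior density $f_T$ of $U$ is proportional to $L_U(T)$. Hence the left side equals $\mathbb E\int\|\nabla f_T\|^2/f_T\,d\nu$. By Fact 3.2,

$$
I(U;T)=\mathbb E\,\mathrm{KL}(f_T\nu\|\nu)\lesssim\frac{tws^2}{\ell},
\qquad
\mathbb E\,W_2^2(f_T\nu,\nu)\lesssim\frac{tws^2}{\ell m}.
$$

Given $T$, take an optimal coupling $(U,U')$ of $f_T\nu$ and $\nu$. We have $\|V_U-V_{U'}\|_{\rm HS}\le s\|U-U'\|_{\rm HS}$, and the Hilbert–Schmidt distance is at most the geodesic distance. Joint convexity and (5) yield

$$
d_{\rm H}^2\big(\mathcal M(\hat\tau),\mathcal M(\bar\tau)\big)\le\frac{s^2}{\ell}W_2^2(f_T\nu,\nu).
$$

Taking expectations finishes the proof. ∎

### 4.3 The cost of hiding the perturbation

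**Proposition 4.5.** The following hold for every adaptive tester.

- **(a)** $\bar\sigma$ can be imitated from $\sigma_U$ at cost $O(\delta/\sqrt\ell)$.
- **(b)** $\bar\sigma$ can be imitated from $\sigma_U$ at cost $O\Big(\dfrac{\delta^2}{\ell}\sqrt{\dfrac n{wm}}\Big)$.
- **(c)** The uncorrupted transcripts on $\sigma_U$ and $\bar\sigma$ have total variation distance $O\Big(\big(\tfrac{n\delta^2}{w\ell\sqrt m}\big)^{2/3}\Big)$.

*Proof.* (a) In round $t$, maximally couple $\mathcal M_t(\sigma_U)$ to $\mathcal M_t(\bar\sigma)$. The transcript has the required law for each $U$, so $\mathcal M_t$ is independent of $U$. For a fixed $\mathcal M$, the probability of a change is

$$
w\,\mathbb E_U\,d_{\rm TV}\big(\mathcal M(\tau_U),\mathcal M(\bar\tau)\big)\lesssim ws/\sqrt\ell.
$$

Here we used Pinsker's inequality and the information bound of Lemma 4.4 for one copy of $\tau_U$, which is the case $w=1$, $\omega=0$.

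(b) Let $T_{t-1}$ consist of the seed, the true outcomes before round $t$, and the coins that the adversary used before round $t$. This determines the earlier reports and hence $\mathcal M_t$. Put $\hat\tau_t=\mathbb E[\tau_U\mid T_{t-1}]$. Given $T_{t-1}$, the true outcome $x_t$ has law $\mathcal M_t(\omega+w\hat\tau_t)$. The adversary applies to $x_t$ a maximal coupling from this law to $\mathcal M_t(\bar\sigma)$.

Then $y_t$ has law $\mathcal M_t(\bar\sigma)$ given $T_{t-1}$, and therefore also given the seed and the earlier reports. So the imitation is exact.

This adversary uses $U$ only through the true outcomes. The tester and the adversary together thus form an adaptive procedure as in Lemma 4.4. The probability of a change in round $t$ is

$$
w\,\mathbb E\,d_{\rm TV}\big(\mathcal M_t(\hat\tau_t),\mathcal M_t(\bar\tau)\big)
\lesssim w\sqrt{\frac{nws^4}{\ell^2m}}
=\frac{\delta^2}{\ell}\sqrt{\frac n{wm}}.
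$$

(c) Define $\hat\tau_t$ in the same way, now without an adversary. The two conditional laws in round $t$ are $\mathcal M_t(\omega+w\hat\tau_t)$ and $\mathcal M_t(\omega+w\bar\tau)$. By joint convexity, $h_t^2\le w\,d_{\rm H}^2(\mathcal M_t(\hat\tau_t),\mathcal M_t(\bar\tau))$. Lemma 4.4 gives

$$
\mathbb E\sum_th_t^2\lesssim\frac{n^2w^2s^4}{\ell^2m}=\Big(\frac{n\delta^2}{w\ell\sqrt m}\Big)^2.
$$

Apply Lemma 3.1 for each seed and average, using the concavity of $\eta^{1/3}$. ∎

### 4.4 Proof of the lower bound in Theorem 1.3

Let $(a,b)$ attain the maximum in (2). The pair $(1,1)$ shows that $\mathcal E>0$, so $w_a>0$. Set $\delta=\kappa\mathcal E$ for a small absolute constant $\kappa$. We show that no tester has error $\delta/2$.

**The case $b\ge2$.** Choose

$$
\ell=\max\{1,\lfloor a/2\rfloor\},\qquad m=b-\ell,\qquad w=\ell\lambda_a,\qquad s=\delta/w.
$$

Then $a/3\le\ell\le a$, $\ell\le b/2\le m$, and $w_a/3\le w\le w_a\le1$. For small $\kappa$, the first two entries of (2) give

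$$
s\le3\kappa\le\tfrac12,\qquad ws^2\le3\kappa^2(w_b+\gamma)\le\tfrac1{10}\max\{w_b,\gamma\}.
$$

We choose $\omega$ according to which of $w_b$ and $\gamma$ is larger.

- If $w_b\ge\gamma$, take $\omega=\rho_0-w\bar\tau$. This is positive semidefinite, because $w/\ell=\lambda_a$ and $ws^2/m\le\lambda_b$. Here $\bar\sigma=\rho_0$.
- If $w_b<\gamma$, take $\omega=\rho_0-\lambda_aP_1\succeq0$. Here $\frac12\|\bar\sigma-\rho_0\|_1=ws^2\le\gamma/10$.

With (4), this verifies the standing hypotheses of Lemma 4.1. Since $\mathcal E^2\le aF(w_a,b)$, at least one of the following holds:

$$
\mathcal E^2\le3a\gamma^2,\qquad
\mathcal E^2\le3a\gamma\sqrt{w_ab/n},\qquad
\mathcal E^2\le3aw_a\sqrt b/n.
$$

In these three cases, parts (a), (b) and (c) of Proposition 4.5 give, respectively, cost $O(\kappa\gamma)$, cost $O(\kappa^2\gamma)$, and distance $O(\kappa^{4/3})$. For small $\kappa$, Lemma 4.1 applies in each case.

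**The case $a=b=1$.** Here $\mathcal E\le\lambda_1$ and $\mathcal E^2\le3\max\{\gamma^2,\lambda_1/n\}$. Take $\ell=m=1$, $w=\lambda_1$, $s=\delta/w$ and $\omega=\rho_0-\lambda_1P_1$. Let $\sigma$ be the single state with $U=1$, so that $\frac12\|\sigma-\rho_0\|_1=\delta$. We use Lemma 4.1 with $\rho_0$ in the role of $\bar\sigma$.

If $\mathcal E^2\le3\gamma^2$, maximal coupling imitates $\rho_0$ at cost $\delta\le\gamma/10$. Otherwise, convexity and (5) bound the squared Hellinger distance in each round by $2ws^2\le6\kappa^2/n$. Lemma 3.1 then gives condition 2 of Lemma 4.1. ∎

When $\rho_0$ is pure, the construction has $w=1$ and $\ell=1$, so every alternative is pure.

## 5 Robust state testing algorithms

Write $\Delta=\rho-\rho_0$. A non-adaptive test *certifies* a property if it accepts $\rho_0$ and rejects every state violating the property, each with probability at least $0.85$ against every offline adversary.

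We can combine $K$ such tests with overall success probability $0.8$. Repeat each one $O(\log2K)$ times on disjoint batches with independent seeds, take majorities, and accept if all majorities accept. This divides $n$ and multiplies $\gamma$ by $O(K\log2K)$, since we allow the full corruption budget in every batch.

To justify the amplification, fix a batch's seed and true outcomes and consider its largest error probability over all permitted corruptions. These quantities are independent across batches and have mean at most $0.15$. The errors are therefore dominated by independent Bernoulli variables of mean $0.15$.

### 5.1 Two basic tests

**Lemma 5.1 (Mass test).** If $Q$ is a projector with $\operatorname{Tr}[Q\rho_0]\le w$, one can certify $\operatorname{Tr}[Q\rho]\lesssim w+\gamma+1/n$.

*Proof.* Let $v=w+2\gamma+120/n$. Measure $\{Q,I-Q\}$ and reject if more than $2vn$ reports are $Q$. By Chebyshev's inequality, with probability $0.9$ the true count is at most $1.5vn$ under $\rho_0$. With the same probability it exceeds $2.5vn$ when $\operatorname{Tr}[Q\rho]>3v$. Corruption changes the count by at most $vn/2$. ∎

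**Lemma 5.2 (Subspace test).** Let $W$ be a projector of rank $k\ge1$, and let $0<w\le1$ satisfy $\operatorname{Tr}[W\rho_0]\le w$. One can certify

$$
\min\{w,\|W\Delta W\|_{\rm HS}\}^2\lesssim F(w,k)+\gamma k/n.
$$

*Proof.* Assume $nw\ge2$, since otherwise the property always holds. Measure every copy in the same Haar-random basis of the range of $W$, with an extra outcome $\bot$ for $I-W$.

Let $p$ and $q$ be the vectors of probabilities of the $k$ basis outcomes under $\rho$ and $\rho_0$. Call their total masses $u$ and $u_0\le w$. By Lemma 3.3, with probability $0.99$,

$$
\|p-q\|_1\gtrsim\|W\Delta W\|_{\rm HS}.
$$

This property of random bases goes back to Sen [Sen06].

Divide the outcomes into runs of length $B=\max\{1,\lfloor1/(2w)\rfloor\}$, so that $1/(4w)\le B\le1/w$. From each complete run keep the first outcome other than $\bot$, or $\bot$ if there is none. This gives at least $nw/2$ samples, of which at most a $2\gamma/w$-fraction are corrupted. Before corruption they are independent, with law

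$$
p'(x)=g(u)p(x),\qquad p'(\bot)=(1-u)^B,\qquad\text{where } g(u)=\sum_{j=0}^{B-1}(1-u)^j.
$$

Define $q'$ in the same way. We claim that $\|p'-q'\|_1\ge\frac18\min\{1,B\|p-q\|_1\}$.

This is clear for $B=1$. Otherwise $u_0\le1/(2B)$. If $u>1/B$, then $q'(\bot)-p'(\bot)\ge\frac12-\frac1e>\frac18$. If $u\le1/B$, then $g(u)\ge B/2$. Since $|g'|\le B^2/2$ and $|u-u_0|\le\|p-q\|_1$, we get

$$
\|p'-q'\|_1\ge g(u)\|p-q\|_1-u_0|g(u)-g(u_0)|\ge\tfrac B4\|p-q\|_1.
$$

This proves the claim, and hence $\|p'-q'\|_1\gtrsim\min\{w,\|W\Delta W\|_{\rm HS}\}/w$. Finally, Fact 3.4 tests $p'$ against $q'$ with squared error $O\big((F(w,k)+\gamma k/n)/w^2\big)$. ∎

### 5.2 Proof of the upper bound in Theorem 1.1

Error $2$ is trivial. We next obtain error $O(R_r+\sqrt\gamma)$. Assume $n\ge Cr$, since otherwise $R_r\gtrsim1$.

Let $P$ be a rank-$r$ projector whose range contains the support of $\rho_0$. Combine the subspace test for $P$, with $w=1$, and the mass test for $I-P$. Since $r/n\le\sqrt{r/n}$ and $\|P\Delta P\|_{\rm HS}\le2$, they certify

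$$
\|P\Delta P\|_1\lesssim R_r,\qquad \zeta:=\operatorname{Tr}[(I-P)\rho]\lesssim\gamma+1/n.
$$

By (3), $\|\Delta\|_1\le\|P\Delta P\|_1+2\sqrt\zeta+\zeta\lesssim R_r+\sqrt\gamma$.

It remains to obtain error $O(R_d)$. If $n<d$, then $R_r+\sqrt\gamma\le2R_d$ and we are done. If $n\ge d$, the subspace test for $W=I$ certifies $\|\Delta\|_{\rm HS}^2\lesssim F(1,d)$. The matrix $\Delta$ is traceless and has at most $r$ negative eigenvalues, so $\|\Delta\|_1\le2\sqrt r\|\Delta\|_{\rm HS}\lesssim R_d$. ∎

### 5.3 Testing coherence between two subspaces

**Lemma 5.3 (Coherence test).** Let $\Pi,S$ be mutually orthogonal projectors of ranks $1\le h\le k$, and let $0<w\le1$. Suppose that $\Pi\rho_0S=0$ and $\operatorname{Tr}[(\Pi+S)\rho_0]\le w$. Put $N=nw+h$ and $\Lambda=\ln(2+k+N)$. One can certify the implication

$$
\operatorname{Tr}[(\Pi+S)\rho]\le w
\quad\Longrightarrow\quad
\|\Pi\rho S\|_{\rm HS}^2\lesssim\Lambda^{3/2}\,\frac{w\sqrt k+\gamma(N+\sqrt{Nk})}{n}.
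$$

*Proof.* We only need to analyze states satisfying the premise, and these include $\rho_0$. For $n=1$ the implication follows from (3). Otherwise, discarding at most one copy, assume that $n$ is even.

**The measurement.** Choose independent Haar-random bases $e_1,\dots,e_h$ and $f_1,\dots,f_k$ of the two subspaces. Partition $[k]$ into groups $G_1,\dots,G_h$ of size at most $2k/h$. For $z\in\{\pm1\}^{G_i}$, let

$$
v_{i,z}=e_i+\sum_{j\in G_i}z_jf_j,\qquad M_{i,z}=2^{-|G_i|}\,|v_{i,z}\rangle\langle v_{i,z}|.
$$

These operators sum to $\Pi+S$, and we complete the POVM with $I-\Pi-S$. Represent the outcome $(i,z)$ by the vector $\phi\in\mathbb R^k$ that equals $z$ on $G_i$ and is zero elsewhere. Represent the extra outcome by $\phi=0$.

The mean $\mu=\mathbb E\phi$ has entries $\mu_j=2\operatorname{Re}\langle e_i|\rho|f_j\rangle$ for $j\in G_i$. So $\mu=0$ under $\rho_0$. In general, Lemma 3.3 shows that with probability $0.99$,

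$$
\|\mu\|^2\gtrsim\|\Pi\rho S\|_{\rm HS}^2/h. \tag{6}
$$

A uniform unit vector $f\in\mathbb C^k$ satisfies $\Pr[|\langle y|f\rangle|^2>t/k]\le e^{-t/2}$ for each unit vector $y$ and each $t\ge1$. Take a union bound over both bases and the eigenvectors of $\Pi\rho\Pi$ and $S\rho S$. With probability $0.99$, every $\langle e_i|\rho|e_i\rangle$ is $O(\Lambda w/h)$ and every $\langle f_j|\rho|f_j\rangle$ is $O(\Lambda w/k)$. Every group then has probability at most $q=C\Lambda w/h$. Fix bases with this property and (6).

Conditioned on group $i$, the density of $z$ relative to uniform signs is proportional to $\|\sqrt\rho\,v_{i,z}\|^2$. Khintchine's inequality in Hilbert space gives $\mathbb E_z\|\sqrt\rho\,v_{i,z}\|^4\le3(\mathbb E_z\|\sqrt\rho\,v_{i,z}\|^2)^2$, so this density has second moment at most $3$. For a unit vector $y$, uniform signs satisfy $\mathbb E_z e^{\langle y,z\rangle^2/4}\le\sqrt2$. By Cauchy–Schwarz,

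$$
\mathbb E\big[e^{\langle y,\phi\rangle^2/8}\mid\text{group }i\big]\le3. \tag{7}
$$

The groups have disjoint supports, so the covariance $\Gamma$ of $\phi$ has operator norm $O(q)$.

**The statistic.** Let $\phi_1,\dots,\phi_n$ be the true outcomes. Form the matrix $A_{tt'}=\langle\phi_t,\phi_{t'}\rangle$ for $t\le n/2<t'$, and let $Z$ be the sum of its entries. Then $\mathbb EZ=(n/2)^2\|\mu\|^2$, and

$$
\operatorname{Var}Z=2(n/2)^3\mu^\top\Gamma\mu+(n/2)^2\operatorname{Tr}[\Gamma^2]\lesssim nq\,\mathbb EZ+n^2q^2k.
$$

Put $\theta=Cnq\sqrt k$. By Chebyshev's inequality, with probability $0.99$,

$$
|Z-\mathbb EZ|\le\tfrac12\mathbb EZ+\theta. \tag{8}
$$

**Stability under deletions.** Let $m=\lceil C(nq+\Lambda)\rceil$ and $\beta=C'\sqrt{\Lambda m(m+k/h)}$, with $C'$ a large absolute constant. Note that $hm\lesssim\Lambda N$. Call an outcome sequence *stable* if, for every $D\subseteq[n]$, deleting the rows and columns indexed by $D$ changes $Z$ by at most $\beta|D|$. We show that the true sequence is stable with probability $0.97$.

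By a Chernoff bound, with probability $0.99$ each group occurs at most $m$ times. Condition on the group labels. Apart from zero rows and columns, $A$ is then block diagonal after reordering. Each group contributes a block $\Phi_1\Phi_2^\top$, where the rows of $\Phi_1$ and $\Phi_2$ are its outcomes in the two halves. All these rows are independent and satisfy (7).

For such a matrix $\Phi$ and a fixed unit vector $y$, (7) gives $\Pr[\|\Phi y\|^2>t]\le3^me^{-t/8}$. Take a union bound over a $\frac12$-net of the unit sphere. On any fixed subspace of dimension $j$, the norm of $\Phi$ is then $O(\sqrt{m+j})$, except with probability $e^{-m}$.

Apply this to $\Phi_1$ and $\Phi_2$ on $\mathbb R^{G_i}$. Apply it also to $\Phi_1$ on the row space of $\Phi_2$, which is independent of $\Phi_1$ and has dimension at most $m$. With probability $0.99$, simultaneously for all groups,

$$
\|\Phi_1\|_{\rm op},\|\Phi_2\|_{\rm op}\lesssim\sqrt{m+k/h},
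\qquad
\|\Phi_1\Phi_2^\top\|_{\rm op}\lesssim\sqrt{m(m+k/h)}.
$$

In particular $\|A\|_{\rm op}\le\beta/2$.

A row sum of $A$ has the form $\langle\phi_t,\Phi_2^\top\mathbf 1\rangle$. The second vector is independent of $\phi_t$ and has norm at most $\sqrt m\|\Phi_2\|_{\rm op}$. The same holds for columns, and there are at most $hm$ nonzero rows and columns in total. By (7) and a union bound, except with further probability $0.01$, all row and column sums have absolute value at most $\beta/2$.

By inclusion–exclusion, deleting $D$ changes $Z$ by at most $|D|\beta/2+|D|\,\|A\|_{\rm op}\le\beta|D|$. This proves stability.

**The decision.** Accept if the reported sequence is within Hamming distance $\gamma n$ of some stable sequence with $Z\le\theta$. The events above all hold with probability at least $0.9$, and we assume them.

Under $\rho_0$, the true sequence is such a sequence, so the test accepts. Conversely, suppose the test accepts. The true sequence and the sequence found by the test are both stable, and they agree after at most $2\gamma n$ deletions. So the true value of $Z$ is at most $\theta+4\beta\gamma n$. By (6) and (8),

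$$
\|\Pi\rho S\|_{\rm HS}^2\lesssim\frac{h\theta+h\beta\gamma n}{n^2}.
$$

Substituting $h\theta\lesssim\Lambda nw\sqrt k$ and $h\beta\lesssim\Lambda^{3/2}(N+\sqrt{Nk})$ proves the lemma. ∎

### 5.4 Proof of the upper bound in Theorem 1.3

Put $L=1+\ln d$, so that $\sum_{i\le d}1/i\le L$. Write $A\lessapprox B$ for $A\le CL^CB$.

Since $\sum_aw_a/a=1$, some $w_a$ is at least $1/L$. The pair $(a,a)$ then gives $\mathcal E^2\ge1/(L^2n)$, so the theorem is trivial for $n\le CL^2$. For larger $n$ we combine $O(L)$ tests. The resulting changes in $n$ and $\gamma$ are absorbed by $\lessapprox$. It suffices to show that a state with all the certified properties has $\|\Delta\|_1\lessapprox\mathcal E$.

**Choosing the blocks.** Let $a^*$ be the largest index with $w_{a^*}>\mathcal E$, or $0$ if there is none. The projector $P_{\rm tail}$ onto the indices above $a^*$ satisfies $\operatorname{Tr}[P_{\rm tail}\rho_0]\le L\mathcal E$. Partition $[a^*]$ into intervals $[u,v]$, where $u$ is a power of two and $v=\min\{2u-1,a^*\}$.

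Fix one interval. Let $a\ge u$ maximize $w_a$, and write $w=w_a$. Then $w\ge w_{a^*}>\mathcal E$, so $a\le a^*$. Let $b$ be the largest index with $w(w_b+\gamma)>\mathcal E^2$. The index $a^*$ has this property, so $b\ge a^*$.

For the pair $(a,b)$, the first two entries of (2) exceed $\mathcal E^2$. The third therefore cannot:

$$
aF(w,b)\le\mathcal E^2<w^2. \tag{9}
$$

In particular, $\gamma\le w$, $\ 1/n\le\mathcal E^2/w\le w$, and $a\le nw$.

Let $\Pi$, $S$ and $Q$ project onto the indices in $[u,v]$, $(v,b]$ and $(b,d]$. The ranks $h$ of $\Pi$ and $k$ of $S$ satisfy $h\le a\le nw$ and $h+k\le b$.

**Mass tests.** By the choice of $a$, we have $\operatorname{Tr}[(\Pi+S)\rho_0]\le Lw$. Lemma 5.1 certifies $\operatorname{Tr}[(\Pi+S)\rho]\le w'$ for a known $w'\le1$ with $w'\lessapprox w$. We choose $w'$ so that $\rho_0$ obeys the same bound.

If $b<d$, then $w_i+\gamma\le\mathcal E^2/w$ for every $i>b$. Hence $\gamma\le\mathcal E^2/w$ and $\operatorname{Tr}[Q\rho_0]\le L\mathcal E^2/w$. Lemma 5.1 certifies $\operatorname{Tr}[Q\rho]\lessapprox\mathcal E^2/w$, and (3) gives

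$$
\|\Pi\Delta Q\|_1=\|\Pi\rho Q\|_1\lessapprox\mathcal E. \tag{10}
$$

If $b=d$, then $Q=0$ and (10) is immediate.

**Subspace and coherence tests.** Apply Lemma 5.2 with mass bound $w'$, taking $W=\Pi+S$ if $k\le nw$ and $W=\Pi$ otherwise. In both cases $\operatorname{rank}W\le\min\{b,2nw\}\le\sqrt{2nwb}$, so the extra term in that lemma is absorbed by $F(w,b)$. The mass bound gives $\|W\Delta W\|_{\rm HS}\le2w'$. Therefore

$$
\|W\Delta W\|_{\rm HS}^2\lessapprox F(w,b).
$$

If $k>nw$, also apply Lemma 5.3 with mass bound $w'$. Here $h\le nw<k\le d$, so $N\lessapprox nw$, $\ \Lambda\lessapprox1$, and $N+\sqrt{Nk}\lessapprox\sqrt{nwb}$. We obtain $\|\Pi\Delta S\|_{\rm HS}^2\lessapprox F(w,b)$.

In either case, $\Pi\Delta\Pi$ and $\Pi\Delta S$ have rank at most $a$. By (9),

$$
\|\Pi\Delta\Pi\|_1+\|\Pi\Delta S\|_1\lessapprox\sqrt{aF(w,b)}\le\mathcal E. \tag{11}
$$

**Combining the blocks.** Index the intervals by $j$. Since $\rho,\rho_0\succeq0$ and $\operatorname{Tr}\Delta=0$,

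$$
\|P_{\rm tail}\Delta P_{\rm tail}\|_1
\le2\operatorname{Tr}[P_{\rm tail}\rho_0]+\operatorname{Tr}[P_{\rm tail}\Delta]
\le2L\mathcal E+\sum_j\|\Pi_j\Delta\Pi_j\|_1.
$$

The rest of $\Delta$ consists of the blocks $\Pi_j\Delta\Pi_j$, the blocks $\Pi_j\Delta(S_j+Q_j)$, and the adjoints of the latter. By (10) and (11),

$$
\|\Delta\|_1\le2L\mathcal E+2\sum_j\big(\|\Pi_j\Delta\Pi_j\|_1+\|\Pi_j\Delta S_j\|_1+\|\Pi_j\Delta Q_j\|_1\big)\lessapprox\mathcal E.
$$

This completes the proof of Theorem 1.3. ∎
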